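# Realized Regret in Feature-based Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For feature-based dynamic pricing with a known noise distribution, Xu and Wang (2021) obtained $O(d\log T)$ regret in expected revenue, for both stochastic and adversarial features. We determine how far this guarantee extends to the revenue that is actually collected. Against an oracle serving the same customers, the optimal regret at confidence $1-e^{-\ell}$ is $\Theta\big(\ell^{1/2}(T(D+\ell))^{1/4}\big)$, where $D=d$ for stochastic features and $D=d\log T$ for adversarial ones. Against the best parameter in hindsight, the optimal expected regret is $\Theta(d^{2/3}T^{1/3})$, even if the features adapt to the whole sales record. It rises to $\Theta((d\log T)^{2/3}T^{1/3})$ if they may adapt to past valuations. These bounds hold for $2\le d\le T^{1/4}$ and $1\le\ell\le T^{1/4}$, under every noise distribution allowed by Xu and Wang, and their algorithms attain all of them.

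**Keywords:** dynamic pricing, ex post regret, high-probability regret, adaptive adversaries, lower bounds.

## 1 Introduction

A seller who knows the shape of the demand curve can learn to price at a very small expected cost. Her income, however, comes from one particular sequence of customers, and a small pricing error occasionally loses an entire sale. We study the size of this effect in the following model.

> **Feature-based dynamic pricing.** In round $t=1,\dots,T$:
> 1. The seller observes a feature vector $x_t\in\mathbb R^d$.
> 2. A customer has the hidden valuation $w_t=x_t^\top\theta^*+N_t$.
> 3. The seller posts a price $v_t\ge0$.
> 4. She observes $\mathbb 1_t=\mathbb 1(v_t\le w_t)$ and earns $v_t\mathbb 1_t$.

Xu and Wang (2021) proved that two algorithms, EMLP and ONSP, have $O(d\log T)$ *ex ante* regret, which compares expected revenues. Their Appendix C.4 also defines the *ex post* regret, which compares realized revenue with that of the best parameter in hindsight. They leave its order open and raise the possibility that it is $\Omega(\sqrt{dT})$. Between these two notions lies the *shortfall*: the realized revenue of the oracle who knows $\theta^*$, minus that of the seller.

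**Summary of Results.** We prove three sets of lower bounds, each with matching upper bounds.

1. The minimax expected ex post regret is $\Theta(d^{2/3}T^{1/3})$ for $d\le T^{2/5}$ (Theorem 5). For all $d$, with stochastic or oblivious features, it is $\min\{d^{2/3}T^{1/3},d^{1/4}T^{1/2},T^{2/3}\}$ up to logarithms. It is therefore always polynomial, and always polynomially below $\sqrt{dT}$.
2. An adversary who sees each purchase decision cannot increase the rate $d^{2/3}T^{1/3}$. One who can compare each past valuation with two prices forces $(d\log T)^{2/3}T^{1/3}$, and seeing past valuations exactly gives no further power (Theorem 7).
3. The logarithmic guarantee has no high-probability analogue for realized revenue. With constant probability, the shortfall of every seller is $\Omega((dT)^{1/4})$ on some stochastic instance and $\Omega((dT\log T)^{1/4})$ on some oblivious instance. We also find the optimal dependence on the confidence level (Theorems 8 and 9).

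Thus realized revenue separates stochastic, oblivious and valuation-adaptive features, although all three admit the same ex ante guarantee.

## 2 Related Works

Table 1 compares the known guarantee with our results.

*Table 1: Regret for $2\le d\le T^{1/4}$. The last two columns are minimax rates proved here.*

| Features | Algorithm | Ex ante | Shortfall (constant confidence) | Ex post |
|---|---|---|---|---|
| Stochastic | EMLP | $O(d\log T)$ | $(dT)^{1/4}$ | $d^{2/3}T^{1/3}$ |
| Oblivious or record-adaptive | ONSP | $O(d\log T)$ | $(dT\log T)^{1/4}$ | $d^{2/3}T^{1/3}$ |
| Valuation-adaptive | ONSP | $O(d\log T)$ | $(dT\log T)^{1/4}$ | $(d\log T)^{2/3}T^{1/3}$ |

**Feature-based Dynamic Pricing.** The model was studied by Javanmard and Nazerzadeh (2019) and Cohen et al. (2020). Much later work treats unknown noise (Xu and Wang, 2022, 2026; Chai et al., 2026), where expected regret is already polynomial. Without features, Kleinberg and Leighton (2003) bounded the difference between ex ante and ex post regret by $O(\sqrt{T\log T})$. We know of no earlier minimax rate for realized regret in the known-noise model.

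**Cube-root Asymptotics.** For fixed $d$ and i.i.d. features, the exponent $1/3$ is the one predicted by Kim and Pollard (1990). Prasad (2008) studied cube-root behavior for a single price. We claim no novelty for this exponent. Our localization argument follows Massart and Nédélec (2006). Mukherjee et al. (2021) apply that theory to the related maximum score estimator in growing dimension, at the cost of a logarithm. We determine when such a logarithm is necessary in pricing.

**Lower Bounds.** Our adaptive adversary borrows the idea of descending a binary tree according to block fluctuations from Ben-David et al. (2009). See also Haghtalab et al. (2021) for smoothed adversaries. Here the adversary controls none of the noise, and its comparator must stay close to the oracle's price in every round. Geometrically growing features were used by Li et al. (2019) in lower bounds for linear bandits.

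## 3 Problem Setup

**Symbols and Notations.** The noise has CDF $F$ and density $f$. Put
$$g(v,u)=v(1-F(v-u)),\qquad J(u)=\arg\max_v g(v,u),\qquad \rho_t(v)=v\,\mathbb 1(v\le w_t).$$
Let $u_t^*=x_t^\top\theta^*$ and $v_t^*=J(u_t^*)$. The seller and the feature generator may use random seeds that are independent of the noise. We write $\mathbb E_t$ for expectation given the seeds and $N_1,\dots,N_{t-1}$.

Positive constants $c,C$ depend only on $F$ and may change between occurrences. Throughout, $T\ge T_0(F)$.

**Definitions of Key Quantities.** Let $\zeta_t(\theta)=\rho_t(J(x_t^\top\theta))-\rho_t(v_t^*)$ and $Z(\theta)=\sum_t\zeta_t(\theta)$.

**Definition 1 (Realized regrets).** The shortfall, hindsight gap and ex post regret are
$$S_T=\sum_{t=1}^T\big(\rho_t(v_t^*)-\rho_t(v_t)\big),\qquad G_T=\sup_{\theta\in\mathbb H}Z(\theta),\qquad Reg_{ep}=S_T+G_T.$$

The expected ex ante regret is $\mathbb ES_T\ge0$. Hence $\mathbb E\,Reg_{ep}\ge\mathbb EG_T$, even for a seller who knows $\theta^*$.

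**Summary of Assumptions.** We use the assumptions of Xu and Wang, with the norm bounds rescaled to one.

**Assumption 1.** The $N_t$ are i.i.d. with a known, strictly increasing CDF $F\in C^2$. Both $\log F$ and $\log(1-F)$ have negative second derivatives, and $f,f'$ are bounded.

**Assumption 2.** The parameter $\theta^*$ lies in a known compact convex subset $\mathbb H$ of the unit ball. Also, $\|x_t\|_2\le1$ and $0\le x_t^\top\theta\le1$ for all $\theta\in\mathbb H$.

We consider four increasingly general feature models.

- *Stochastic:* the $x_t$ are i.i.d., independently of the noise and the seller.
- *Oblivious:* the sequence is chosen in advance, possibly at random.
- *Record-adaptive:* $x_t$ may depend on $(x_s,v_s,\mathbb 1_s)_{s<t}$.
- *Valuation-adaptive:* $x_t$ may also depend on $(w_s)_{s<t}$.

Two lemmas are used throughout. Their proofs are in Appendix A.1.

**Lemma 2 (Quadratic mean, linear variance).** We have $J(0)>0$ and $c\le J'\le1$ on $[0,1]$. For $u\in[0,1]$ and $v\ge0$,
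$$g(J(u),u)-g(v,u)\ge c\min\{(v-J(u))^2,1\}.\tag{1}$$
If $\delta=x_t^\top(\theta-\theta^*)$ with $\theta\in\mathbb H$, then $|\zeta_t(\theta)|\le J(1)$ and, for a constant $c_0>0$,
$$c_0\delta^2\le-\mathbb E_t\zeta_t(\theta)\le C\delta^2,\qquad c|\delta|\le\operatorname{Var}_t\zeta_t(\theta)\le\mathbb E_t\zeta_t(\theta)^2\le C|\delta|.$$
Finally, for $u,u'\in[0,1]$,
$$|\rho_t(J(u))-\rho_t(J(u'))|\le|u-u'|+J(1)\,\mathbb 1\{w_t\text{ lies between }J(u)\text{ and }J(u')\}.\tag{2}$$

**Lemma 3 (Conditioning on the record).** Let the features be record-adaptive, and let $\mathcal R$ be generated by the seeds and $\mathbb 1_1,\dots,\mathbb 1_T$. Given $\mathcal R$, the valuations are independent. Each $w_t$ has the law of $u_t^*+N$, with $N\sim F$, conditioned to lie on the observed side of $v_t$. Its conditional density on $[J(0),J(1)]$ is at most $C$.

We also use a consequence of Hölder's inequality. If $Y$ is a sum of independent centered variables bounded by $C$, with total variance $V\ge c$, then
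$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{V^{3/2}}{(3V^2+CV)^{1/2}}\ge c\sqrt V.\tag{3}$$

## 4 Algorithms and Adversaries

### 4.1 EMLP and ONSP

Both algorithms post $J(x_t^\top\theta_t)$ for an estimate $\theta_t\in\mathbb H$, and both use the loss
$$\psi_t(u)=-\mathbb 1_t\log(1-F(v_t-u))-(1-\mathbb 1_t)\log F(v_t-u).$$
After one initial round, EMLP runs in epochs of length $\tau_k=2^{k-1}$. Its estimate $\hat\theta_k$ minimizes the total loss of the preceding epoch over $\mathbb H$. ONSP runs Online Newton Step on the functions $\theta\mapsto\psi_t(x_t^\top\theta)$.

**Lemma 4 (Xu and Wang, 2021, Lemmas 6, 7, 11 and Theorem 3).** For $v_t\in[J(0),J(1)]$, the loss $\psi_t$ is convex and $C$-Lipschitz on $[0,1]$, and
$$\mathbb E_t[\psi_t(u)-\psi_t(u_t^*)]\ge c_1(u-u_t^*)^2$$
for a constant $c_1>0$. On every sample path, ONSP satisfies
$$\sum_t[\psi_t(x_t^\top\theta_t)-\psi_t(u_t^*)]\le Cd\log T.$$
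With stochastic features, EMLP satisfies $\mathbb ES_T\le Cd\log T$.

By Lemmas 2 and 4, ONSP has $\mathbb ES_T\le Cd\log T$ in all four models. Replacing Online Newton Step by projected gradient descent (Zinkevich, 2003) gives $\mathbb ES_T\le C\sqrt T$ for every $d$.

### 4.2 A Bisecting Adversary

Let $2\le d\le T^{1/4}$. For a small constant $\eta>0$, set
$$b=\frac1{2\sqrt d},\qquad K=\Big\lfloor\frac{\log_2T}{20}\Big\rfloor,\qquad n=\Big\lfloor\frac T{(d-1)K}\Big\rfloor,\qquad\delta=\eta n^{-1/3}.$$
Take $\mathbb H=[b,2b]^{d-1}\times[0,b]$ and $\theta^*=(b,\dots,b,0)$.

> **Bisecting adversary.** For each $i=1,\dots,d-1$, start with $I_i=[0,1]$ and run phases $k=0,\dots,K-1$:
> 1. Write $I_i=[\mu,\mu+2^{-k}]$. Present $x=(2^k\delta/b)(e_i-\mu e_d)$ for $n$ rounds, and put $u^*=x^\top\theta^*$.
> 2. Count the number $Q$ of these rounds with $J(u^*)\le w_t<J(u^*+\delta)$.
> 3. Draw an independent variable $Q'$ with the same binomial law as $Q$.
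> 4. Keep the right half of $I_i$ if $Q<Q'$ and the left half if $Q>Q'$. Break ties with a fair coin.
>
> In any remaining rounds, present $x=0$.

The scale factor satisfies $2^k\delta/b\le2(2K)^{1/3}T^{1/20-1/8}\le1/2$. Also $\theta_i-\mu\theta_d\ge0$ on $\mathbb H$. Hence Assumption 2 holds.

## 5 Regret Analysis

### 5.1 $\Theta(d^{2/3}T^{1/3})$ Ex Post Regret

Let $R(d,T)=\min\{d^{2/3}T^{1/3},\,d^{1/4}T^{1/2},\,T^{2/3}\}$. The minimizing term changes at $d=T^{2/5}$ and at $d=T^{2/3}$.

**Theorem 5.**

(a) For every $d$, there is a stochastic instance on which every seller has $\mathbb EG_T\ge cR(d,T)$.

(b) For $d\le T^{2/5}$ and record-adaptive features, every seller has $\mathbb EG_T\le Cd^{2/3}T^{1/3}$.

(c) For every $d$ and oblivious features, $\mathbb EG_T\le CR(d,T)\log^2T$.

Adding the bounds on $\mathbb ES_T$ from Section 4.1 gives the first result of the introduction. The upper bounds use the following lemma, proved in Appendix A.2.

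**Lemma 6 (Chaining).** Let the $w_t$ be independent, with densities at most $C$ on $[J(0),J(1)]$. For $u\in[0,1]^T$, let $Y(u)$ be $\sum_t\rho_t(J(u_t))$ minus its mean. Let $U\subseteq[0,1]^T$, and let $\pi_0,\dots,\pi_K:U\to[0,1]^T$ satisfy
$$\pi_0\equiv u^*,\qquad\|\pi_ku-u\|_1\le2^{-k}rT,\qquad\|\pi_Ku-u\|_\infty\le\gamma.$$
Suppose $|\pi_k(U)|\le e^{h_k}$, where $1\le h_1\le\dots\le h_K$. Then
$$\Big\|\sup_{u\in U}|Y(u)-Y(u^*)|\Big\|_{L^2}\le C\sum_{k=1}^K\Big(\sqrt{2^{-k}rTh_k}+h_k\Big)+C\gamma T.$$

*Proof of Theorem 5(a).* For a small constant $\eta$, let
$$k=\min\{d,\lfloor(\eta T)^{2/3}\rfloor\},\qquad n=T/k,\qquad\delta=\eta\min\{n^{-1/3},k^{-1/2}\}.$$
Then $n\delta\ge1$ and $n\delta^3\le\eta^3$. Take $\mathbb H=[0,k^{-1/2}]^k\times\{0\}^{d-k}$ and $\theta^*=0$, and draw $x_t$ uniformly from $e_1,\dots,e_k$.

The function $Z$ is additive over coordinates, so $G_T\ge\sum_{i\le k}Z(\delta e_i)_+$. By Lemma 2, $Z(\delta e_i)$ is a sum of bounded i.i.d. terms, with variance at least $cn\delta$ and mean at least $-Cn\delta^2$. Inequality (3) gives
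$$\mathbb EZ(\delta e_i)_+\ge c\sqrt{n\delta}-Cn\delta^2\ge(c-C\eta^{3/2})\sqrt{n\delta},$$
where $c,C$ do not depend on $\eta$. Fixing $\eta$ small yields $\mathbb EG_T\ge c\sqrt{kT\delta}\ge cR(d,T)$. ∎

*Proof of Theorem 5(b).* We split $Z$ into a part determined by the record and a remainder. The first part is Lipschitz in $\theta$, which makes it small. The remainder is a conditionally independent sum, to which chaining applies.

Let $z_t(\theta)=\mathbb E[\zeta_t(\theta)\mid\mathcal R]$, $\tilde Z=\sum_tz_t$, and $\delta_t=x_t^\top(\theta-\theta^*)$. Then
$$G_T\le\sup_\theta\Big[\tilde Z(\theta)+\frac{c_0}2\sum_t\delta_t^2\Big]+\sup_\theta\Big[Z(\theta)-\tilde Z(\theta)-\frac{c_0}2\sum_t\delta_t^2\Big].\tag{4}$$

*First term.* By Lemma 3, $z_t(\theta)$ depends on the record only through $(x_t,v_t,\mathbb 1_t)$, and
$$\mathbb E_tz_t(\theta)=\mathbb E_t\zeta_t(\theta)\le-c_0\delta_t^2.$$
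Lemma 3 and (2) also give $|z_t(\theta)-z_t(\theta')|\le C|x_t^\top(\theta-\theta')|$. In particular, $|z_t(\theta)|\le C|\delta_t|$. By Hoeffding's lemma, for a small constant $\lambda>0$,
$$\mathbb E_t\,e^{\lambda(z_t(\theta)+c_0\delta_t^2/2)}\le e^{-\lambda c_0\delta_t^2/2+C\lambda^2\delta_t^2}\le1.$$
So for each fixed $\theta$, the first bracket $\Gamma(\theta)$ in (4) satisfies $\mathbb Ee^{\lambda\Gamma(\theta)}\le1$. The function $\Gamma$ is $CT$-Lipschitz, and $\mathbb H$ has a $1/T$-net of size at most $(3T)^d$. Therefore $\mathbb E\sup_\theta\Gamma(\theta)\le Cd\log T$.

*Second term.* Condition on $\mathcal R$. Put $r_j=2^j(d/T)^{1/3}$, up to the first $j$ with $r_j\ge1$. Let $M_j$ be the supremum of $|Z-\tilde Z|$ over those $\theta\in\mathbb H$ with $\sum_t\delta_t^2\le Tr_j^2$.

The corresponding vectors $(x_t^\top\theta)_t$ lie in a ball of dimension at most $d$ and radius $r_j$ in the norm $T^{-1/2}\|\cdot\|_2$. They have $2^{-k}r_j$-nets of size at most $e^{Cdk}$. After $K=\lceil\log_2(2T^{3/2})\rceil$ levels, the error in every coordinate is at most $1/T$. Lemmas 3 and 6 give
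$$\|M_j\|_{L^2}\le C\sqrt{dTr_j}+Cd\log^2T\le C\sqrt{dTr_j}.$$
The second term of (4) is at most $M_0+\sum_{j\ge1}(M_j-c_0Tr_{j-1}^2/2)_+$. Since $(M-a)_+\le M^2/a$ for $a>0$, its expectation is at most
$$C\sqrt{dTr_0}+C\sum_{j\ge1}\frac d{r_j}\le Cd^{2/3}T^{1/3}.$$
This also dominates the first term. ∎

*Proof of Theorem 5(c).* Condition on the features. For $\gamma\in[1/T,1]$, the set $\{(x_t^\top\theta)_t:\|\theta\|_2\le1\}$ has an $\ell_\infty$ cover of radius $\gamma$ whose log-size is at most $C\gamma^{-2}\log T$ (Zhang, 2002). The volume bound gives log-size at most $Cd\log T$. After clipping the centers to $[0,1]^T$, Lemma 6 applies with $r=1$, $\gamma=2^{-K}$ and $h_k=C\min\{d,4^k\}\log T$.

- If $d\le T^{2/5}$, use part (b).
- If $T^{2/5}<d\le T^{2/3}$, take $K=\lfloor\log_2T\rfloor$. The bound is $Cd^{1/4}\sqrt{T\log T}+Cd\log^2T$, and $d\le d^{1/4}T^{1/2}$.
- If $d>T^{2/3}$, take $K=\lfloor\frac13\log_2T\rfloor$. The bound is $CT^{2/3}\log T$. ∎

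### 5.2 $\Theta((d\log T)^{2/3}T^{1/3})$ Ex Post Regret

**Theorem 7.** Let $2\le d\le T^{1/4}$. With valuation-adaptive features, every seller has
$$\mathbb EG_T\le C(d\log T)^{2/3}T^{1/3}.$$
Against the bisecting adversary, every seller has
$$\mathbb EG_T\ge c(d\log T)^{2/3}T^{1/3}.$$
Hence this is the minimax order of $\mathbb E\,Reg_{ep}$, and ONSP attains it.

*Proof of the upper bound.* For $\theta$ in a $1/T$-net of $\mathbb H$, put
$$\zeta_t^+=\zeta_t(\theta)+1/T+J(1)\,\mathbb 1\{|w_t-J(x_t^\top\theta)|\le1/T\}.$$
By (2), this bounded variable dominates $\zeta_t(\theta')$ for every $\theta'\in\mathbb H$ within distance $1/T$ of $\theta$. For $0<\lambda\le1$ and $\delta_t=x_t^\top(\theta-\theta^*)$, Lemma 2 gives
$$\log\mathbb E_te^{\lambda\zeta_t^+}\le-c_0\lambda\delta_t^2+C\lambda^2|\delta_t|+C\lambda/T\le C\lambda^3+C\lambda/T.$$
Summing the exponential moments over the net, we get
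$$\mathbb EG_T\le\lambda^{-1}d\log(3T)+CT\lambda^2+C.$$
Take $\lambda=(d\log T/T)^{1/3}$. ∎

*Proof of the lower bound.* We construct a single comparator that gains in expectation in every phase. After the game, draw $a_i$ uniformly from the final interval $I_i$, and set
$$\theta^a=\theta^*+b(a_1,\dots,a_{d-1},1)\in\mathbb H.$$
In phase $(i,k)$ its offset from the truth is
$$x^\top(\theta^a-\theta^*)=2^k\delta(a_i-\mu)\in[0,\delta].$$

Given everything before a phase, the choice of half in that phase is a fair coin. Consequently, given everything through the end of phase $(i,k)$, the final $a_i$ is uniform on the half just kept.

Fix a phase and condition on its past. Let $A_t^-$ and $A_t^+$ be the averages of $\rho_t(J(u^*+y))-\rho_t(J(u^*))$ over $y\in[0,\delta/2]$ and $y\in[\delta/2,\delta]$, respectively. Let $\sigma=1$ if the right half is kept, and $\sigma=-1$ otherwise. The expected contribution of this phase to $Z(\theta^a)$ is
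$$\frac12\,\mathbb E\sum_t(A_t^++A_t^-)+\frac12\,\mathbb E\Big[\sigma\sum_t(A_t^+-A_t^-)\Big].\tag{5}$$
The first term is at least $-Cn\delta^2$, by Lemma 2.

For the second term, let $B_t$ be the indicator counted in $Q$. Its mean lies between $c\delta$ and $C\delta$. We have three facts:

- Always $A_t^+-A_t^-\le\delta$.
- If $B_t=0$, then $A_t^+-A_t^-\ge0$.
- If $J(u^*+\delta/4)\le w_t<J(u^*+\delta/2)$, then $A_t^+-A_t^-\le-J(0)/2$. Given $B_t=1$, this has probability at least $c$.

Thus $\mathbb E[A_t^+-A_t^-\mid B_t]=\alpha-\beta B_t$ for some $\alpha$ and some $\beta\ge c$. The sign $\sigma$ has mean zero and depends on the valuations only through the $B_t$. Exchangeability of $Q,Q'$ and (3) give
$$\mathbb E\Big[\sigma\sum_t(A_t^+-A_t^-)\Big]=-\beta\,\mathbb E[\sigma Q]=\frac\beta2\,\mathbb E|Q-Q'|\ge c\sqrt{n\delta}.$$
So (5) is at least $(c\sqrt\eta-C\eta^2)n^{1/3}$. Fix $\eta$ small and sum over the $(d-1)K$ phases:
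$$\mathbb EG_T\ge\mathbb EZ(\theta^a)\ge c(d-1)Kn^{1/3}\ge c(d\log T)^{2/3}T^{1/3}.\qquad∎$$

### 5.3 Shortfall of EMLP and ONSP

For the rest of Section 5, assume $d\le T^{1/4}$ and $1\le\ell\le T^{1/4}$. Define
$$\Lambda(D,\ell)=\ell^{1/2}\big(T(D+\ell)\big)^{1/4}.$$

**Theorem 8.** Each of the following holds with probability at least $1-e^{-\ell}$.

(a) With valuation-adaptive features, ONSP has $S_T\le C\Lambda(d\log T,\ell)$.

(b) With stochastic features, EMLP has $S_T\le C\Lambda(d,\ell)$.

*Proof.* We use Freedman's (1975) inequality in the following form. For an adapted sum with increments bounded by $C$, and fixed numbers $A,V$, there is probability at most $e^{-\ell}/2$ that all of the following occur:

- the conditional means sum to at most $A$;
- the conditional variances sum to at most $V$;
- the sum exceeds $A+C(\sqrt{V\ell}+\ell)$.

It therefore suffices to show that, with probability $1-e^{-\ell}/2$, the first two conditions hold for $S_T$ with $A=C\Lambda(D,\ell)$ and $V=C\sqrt{T(D+\ell)}$.

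(a) Let $D=d\log T$, $\delta_t=x_t^\top(\theta_t-\theta^*)$ and $\xi_t=\psi_t(x_t^\top\theta_t)-\psi_t(u_t^*)$. By Lemma 4 and Hoeffding's lemma, the process
$$\exp\Big(\lambda\sum_{s\le t}(c_1\delta_s^2/2-\xi_s)\Big)$$
is a supermartingale for a small constant $\lambda$. Since $\sum_t\xi_t\le CD$, we obtain $\sum_t\delta_t^2\le C(D+\ell)$ with probability $1-e^{-\ell}/2$.

On this event, Lemma 2 bounds the sum of conditional means by $C(D+\ell)\le C\Lambda(D,\ell)$. It bounds the sum of conditional variances by $C\sum_t|\delta_t|\le C\sqrt{T(D+\ell)}$.

(b) Write $\|\Delta\|_{\mathbb D}^2=\mathbb E(x^\top\Delta)^2$, where $x$ has the feature distribution $\mathbb D$. Appendix A.3 shows that for $k\ge2$ and $y\ge1$,
$$\mathbb P\big(\|\hat\theta_k-\theta^*\|_{\mathbb D}^2>C(d+y)/\tau_k\big)\le e^{-y}.\tag{6}$$
Let $K$ be the last epoch. Apply (6) with $y=\ell+2+K-k$, so that the total failure probability is at most $e^{-\ell}/2$.

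The first two rounds contribute at most $2J(1)$ to $S_T$. For the other rounds, take conditional moments before $x_t$ is drawn. By Lemma 2, the conditional means sum to at most
$$C(d+\ell+\log T)\log T\le C\Lambda(d,\ell),$$
and the conditional variances sum to at most
$$C\sum_{k\le K}\sqrt{\tau_k(d+\ell+K-k)}\le C\sqrt{T(d+\ell)}.\qquad∎$$

### 5.4 Lower Bound for the Shortfall

**Theorem 9.** For every seller, there is a stochastic instance with
$$\mathbb P\big(S_T\ge c\Lambda(d,\ell)\big)>e^{-\ell},$$
and an oblivious instance with
$$\mathbb P\big(S_T\ge c\Lambda(d\log T,\ell)\big)>e^{-\ell}.$$

The proof has two parts. We first show that frequent pricing errors create a fluctuation that the seller can neither observe nor offset by gambling. We then show that such errors are unavoidable.

Let $\mathcal E_\varepsilon$ be the event that $|v_t-v_t^*|\ge\varepsilon$ in at least $T/2$ rounds.

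**Lemma 10 (Errors force a shortfall).** For record-adaptive features, any seller, and $T^{-2/3}\le\varepsilon\le1$,
$$\mathbb P\big(S_T\ge c\sqrt{\ell\varepsilon T}\big)\ge0.4\,e^{-(\ell-1)/2}\big(\mathbb P(\mathcal E_\varepsilon)-0.01e^{-\ell}\big).$$

*Proof.* Let $X_t=\rho_t(v_t^*)-\rho_t(v_t)$, $\tilde X_t=\mathbb E[X_t\mid\mathcal R]$ and $\tilde S=\sum_t\tilde X_t$. By Lemma 3, $\tilde X_t=\mathbb E_t[X_t\mid\mathbb 1_t]$.

*Step 1: $\tilde S$ is rarely very negative.* We claim that $\mathbb E_te^{-\lambda\tilde X_t}\le1$ for a small constant $\lambda>0$. Put $p=|v_t-v_t^*|$.

If $p\le1$, both sale outcomes have probability at least $c$. The conditional density of $w_t$ is then bounded, so $|\tilde X_t|\le Cp$. Also $\mathbb E_t\tilde X_t\ge cp^2$ by (1). Hoeffding's lemma proves the claim.

If $p>1$, then $\mathbb E_tX_t\ge c$ by (1). Moreover, $|X_t|\le(w_t)_+$, which has an exponential tail because $1-F$ is log-concave. Jensen's inequality and a Taylor expansion give
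$$\mathbb E_te^{-\lambda\tilde X_t}\le\mathbb E_te^{-\lambda X_t}\le1-c\lambda+C\lambda^2\le1.$$
This proves the claim. Hence $\mathbb P(\tilde S<-y)\le e^{-\lambda y}$ for all $y>0$.

*Step 2: the remainder has a large variance.* The seller's revenue is determined by $\mathcal R$. Writing $q_t=\mathbb P(w_t\ge v_t^*\mid\mathcal R)$, we have
$$S_T-\tilde S=\sum_tv_t^*\big(\mathbb 1\{w_t\ge v_t^*\}-q_t\big).\tag{7}$$
Given $\mathcal R$, these terms are independent, centered and bounded. Let $V$ be their total conditional variance.

Call a round *uncertain* if $v_t\ge v_t^*+\varepsilon$ and there is no sale, or if $v_t\le v_t^*-\varepsilon$ and there is a sale. In the first case, $q_t\ge c\varepsilon$ and $1-q_t\ge c$. In the second, $q_t\ge c$ and $1-q_t\ge c\varepsilon$. Each uncertain round thus contributes at least $c\varepsilon$ to $V$.

Given the past, a round with $|v_t-v_t^*|\ge\varepsilon$ is uncertain with probability at least $c$. Azuma's inequality therefore gives a constant $c_2>0$ with
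$$\mathbb P(\mathcal E_\varepsilon,\ V<c_2\varepsilon T)\le e^{-cT}.$$

*Step 3: a lower bound on the tail.* Fix a record with $V\ge c_2\varepsilon T$, and let $m=\lfloor(\ell+1)/2\rfloor\ge\ell/3$. Since $V/m\ge cT^{1/12}$, we can partition the terms of (7) into $m$ blocks, each of variance at least $V/(2m)$.

By the Berry–Esseen theorem, each block exceeds one tenth of its standard deviation with probability at least $0.4$. Put $y=0.05\sqrt{c_2\ell\varepsilon T/6}$. By independence,
$$\mathbb P(S_T-\tilde S\ge2y\mid\mathcal R)\ge0.4^m\ge0.4\,e^{-(\ell-1)/2}.$$

Finally, $y\ge c\ell T^{1/24}$, so $e^{-\lambda y}+e^{-cT}\le0.01e^{-\ell}$. By Steps 1 and 2, the records with $V\ge c_2\varepsilon T$ and $\tilde S\ge-y$ have probability at least $\mathbb P(\mathcal E_\varepsilon)-0.01e^{-\ell}$. Averaging over these records proves the lemma. ∎

The next lemma, proved in Appendix A.4, limits what any prices can reveal.

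**Lemma 11 (Information in the record).** Fix a seller and a feature sequence. Let $P,P'$ be the laws of her seed and the first $t$ sale outcomes under $\theta,\theta'$. Put $\delta_s=x_s^\top(\theta-\theta')$. Then
$$\int\sqrt{dP\,dP'}\ge\prod_{s\le t}(1-C\delta_s^2)_+,\qquad\mathrm{TV}(P,P')\le C\Big(\sum_{s\le t}\delta_s^2\Big)^{1/2}.$$

*Proof of Theorem 9.* We obtain the dependence on $D$ and on $\ell$ from separate constructions.

*Growing features.* Let $K=1$ in the stochastic case and $K=\lfloor(\log_2T)/20\rfloor$ in the oblivious case. Put $n=\lceil T/K\rceil$ and
$$x_t=s_te_{i_t},\qquad s_t=2^{\lceil t/n\rceil-K},$$
where the $i_t$ are i.i.d. uniform on $\{1,\dots,d\}$. Draw $\theta^*$ uniformly from $\mathbb H=[0,b]^d$, with $b=d^{-1/2}$.

Fix $t$ and condition on $i_t=i$. For a small constant $\eta$, let $L_0=\eta\sqrt{d/n}/s_t$. We have $L_0/b\le d2^K/\sqrt n\le1$. So we can divide $[0,b]$ into equal cells of some length $L\in[L_0/2,L_0]$.

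Take any $\theta\in\mathbb H$ whose $i$-th coordinate lies in the first $1/200$ of a cell, and let
$$\theta^j=\theta+\frac{jL}{200}e_i,\qquad0\le j<200.$$
Geometric growth gives $\mathbb E\sum_{\tau<t}s_\tau^2\mathbb 1(i_\tau=i)\le2ns_t^2/d$. By Lemma 11 and Jensen's inequality, the laws of $v_t$ under $\theta^j$ and $\theta^0$ are within total variation $C\eta$. Choose $\eta$ so that this is at most $1/200$.

The oracle prices $J(x_t^\top\theta^j)$ are separated by at least $2\varepsilon$, where $\varepsilon=c\sqrt{d/n}$ does not depend on $t$. The events $\{|v_t-J(x_t^\top\theta^j)|<\varepsilon\}$ are therefore disjoint, and
$$\frac1{200}\sum_j\mathbb P_{\theta^j}\big(|v_t-J(x_t^\top\theta^j)|<\varepsilon\big)\le\frac1{200}+\frac1{200}.$$
Averaging over $\theta$ and $i$ shows that, under the prior, $\mathbb P(|v_t-v_t^*|<\varepsilon)\le0.01$ for every $t$. Markov's inequality gives $\mathbb P(\mathcal E_\varepsilon)\ge0.98$. The same bound then holds for some fixed $\theta^*$. For this instance, Lemma 10 yields
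$$\mathbb P\big(S_T\ge c\,\ell^{1/2}(dKT)^{1/4}\big)\ge0.388\,e^{-(\ell-1)/2}>e^{-\ell}.\tag{8}$$

*Two parameters.* Suppose $\ell\ge12$. Let $x_t=e_1$, $\mathbb H=[0,1]\times\{0\}^{d-1}$, and $\theta^*\in\{0,he_1\}$ with $h=\eta\sqrt{\ell/T}$. The two oracle prices differ by at least $2\varepsilon$, where $\varepsilon=ch$. Every price sequence thus belongs to $\mathcal E_\varepsilon$ for at least one of the two parameters.

For small $\eta$, Lemma 11 gives $\int\sqrt{dP\,dP'}\ge e^{-\ell/8}$. Since
$$\int\min(dP,dP')\ge\frac12\Big(\int\sqrt{dP\,dP'}\Big)^2,$$
one of the parameters has $\mathbb P(\mathcal E_\varepsilon)\ge e^{-\ell/4}/4$. Lemma 10 yields
$$\mathbb P\big(S_T\ge c\,\ell^{1/2}(\ell T)^{1/4}\big)\ge0.05\,e^{-3\ell/4}>e^{-\ell}.\tag{9}$$
Use (8) when $\ell\le12dK$, and (9) otherwise. ∎

## 6 Discussion

**Ex Ante versus Ex Post.** Xu and Wang observed that, for oblivious features, the hindsight gap does not depend on the seller. Theorem 5 shows that this gap dominates their ex ante guarantee in the worst case. Since $R(d,T)\le T^{-1/10}\sqrt{dT}$ for every $d$, it also rules out the rate $\sqrt{dT}$.

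**Learning versus Hindsight.** The ex post lower bounds hold even when $\theta^*$ is known. The shortfall, in contrast, is identically zero for the oracle. Its polynomial size is entirely a cost of learning.

**Remaining Questions.** Our constants depend on $F$, and we have not optimized them. Theorem 5 leaves a logarithmic gap for $d>T^{2/5}$. Theorems 7–9 do not cover $d>T^{1/4}$, and the bisecting adversary needs $d\ge2$.

## 7 Conclusion

With a known noise distribution, logarithmic regret is attainable for expected revenue but not for realized revenue. The optimal exponent of $T$ is $1/4$ against the oracle and $1/3$ against hindsight. Adversarial features add a necessary logarithmic factor to the first rate. They add one to the second only when they depend on more than the sales record. EMLP and ONSP attain the rates in Table 1, so no algorithm can improve on them by more than a constant factor.

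## References

- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique*, 2002.
- J. Chai, Y. Duan, J. Fan, K. Wang. Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207, 2026.
- M. Cohen, I. Lobel, R. Paes Leme. Feature-based dynamic pricing. *Management Science*, 2020.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- A. Javanmard, H. Nazerzadeh. Dynamic pricing in high-dimensions. *JMLR*, 2019.
- J. Kim, D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.
- R. Kleinberg, T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.
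- P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- D. Mukherjee, M. Banerjee, Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. *Annals of Statistics*, 2021.
- K. Prasad. Price asymptotics. *Review of Economic Design*, 2008.
- J. Xu, Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. arXiv:2102.10221, 2021.
- J. Xu, Y.-X. Wang. Towards agnostic feature-based dynamic pricing. arXiv:2201.11341, 2022.
- J. Xu, Y.-X. Wang. Optimal contextual pricing under agnostic non-Lipschitz demand. arXiv:2605.05609, 2026.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 2 and 3

*Lemma 2.* The nonnegative function $f/F$ is strictly decreasing, so $f>0$ everywhere. Following Xu and Wang, put
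$$\varphi(\omega)=\frac{1-F(\omega)}{f(\omega)}-\omega.$$
Assumption 1 gives $\varphi'<-1$, and
$$\partial_vg(v,u)=f(v-u)\big(\varphi(v-u)-u\big).$$
Thus $J(u)=u+\varphi^{-1}(u)$. This equals $(1-F)/f$ evaluated at $\varphi^{-1}(u)$, so it is positive. Its derivative $1+1/\varphi'(\varphi^{-1}(u))$ is continuous and lies in $(0,1)$, so it is at least $c$ on $[0,1]$.

The formula for $\partial_vg$ shows that $g(\cdot,u)$ is unimodal. It also shows that $|\partial_vg|\ge c|v-J(u)|$ when $|v-J(u)|\le1$. Integration gives (1). On $[J(0),J(1)]$, the second derivative $\partial_v^2g$ is bounded. Together with $c\le J'\le1$, these facts give both bounds on the mean.

Inequality (2) follows by considering whether both prices, one price or neither price is accepted. Since $f$ is bounded, it implies the upper bound on the second moment.

For the lower bound on the variance, note that $\zeta_t(\theta)=0$ when $w_t<J(0)$, which has probability at least $c$. Also $|\zeta_t(\theta)|\ge J(0)$ when exactly one of the two prices is accepted, which has probability at least $c|\delta|$. Now use $\operatorname{Var}\zeta=\frac12\mathbb E(\zeta-\zeta')^2$, where $\zeta'$ is an independent copy. ∎

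*Lemma 3.* Fix the seeds. A string of sale outcomes determines all features and prices. The event that this string occurs is then a product of half-lines in $(N_1,\dots,N_T)$. This gives the independence and the stated conditional laws.

A rejection has probability at least $F(-1)$. A sale at a price at most $J(1)$ has probability at least $1-F(J(1))$. In both cases the conditional density is bounded. After a sale at a higher price, it vanishes on $[J(0),J(1)]$. ∎

### A.2 Proof of Lemma 6

Consider at most $e^h$ sums, with $h\ge1$. Suppose each consists of independent centered terms bounded by $C$ and has variance at most $V$. Bernstein's inequality and a union bound show that their largest absolute value has $L^2$ norm at most $C(\sqrt{Vh}+h)$.

At level $k$ there are at most $e^{2h_k}$ differences $Y(\pi_ku)-Y(\pi_{k-1}u)$. By (2), each has variance at most
$$C\|\pi_ku-\pi_{k-1}u\|_1\le C2^{-k}rT.$$
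Summing the preceding bound over $k$ gives the sum in the lemma.

For the remainder, (2) gives
$$|Y(u)-Y(\pi_Ku)|\le C\gamma T+J(1)\,\#\big\{t:\ w_t\in[J(0),J(1)],\ |w_t-J((\pi_Ku)_t)|\le\gamma\big\}.$$
There are at most $e^{h_K}$ such counts, each with mean and variance at most $C\gamma T$. Their maximum therefore has $L^2$ norm at most $C(\gamma T+h_K)$. ∎

### A.3 Proof of Inequality (6)

Condition on the history before epoch $k-1$. The $n=\tau_k/2$ observations in that epoch are then i.i.d. Put
$$\hat L(\theta)=\frac1n\sum_t[\psi_t(x_t^\top\theta)-\psi_t(u_t^*)],\qquad L(\theta)=\mathbb E\hat L(\theta).$$
Let $W_r$ be the supremum of $L-\hat L$ over those $\theta\in\mathbb H$ with $\|\theta-\theta^*\|_{\mathbb D}\le r$.

The losses are $C$-Lipschitz. Symmetrization and contraction, with independent signs $\epsilon_t$, give
$$\mathbb EW_r\le\frac Cn\,\mathbb E\sup_{\|\Delta\|_{\mathbb D}\le r}\sum_t\epsilon_tx_t^\top\Delta\le Cr\sqrt{d/n}.$$
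The summands of $\hat L$ are bounded and have variance at most $Cr^2$. By Talagrand's inequality in the form of Bousquet (2002), with probability at least $1-e^{-y}$,
$$W_r\le2\,\mathbb EW_r+C\big(r\sqrt{y/n}+y/n\big).$$
For $r^2=C'(d+y)/n$ with $C'$ large enough, the right side is smaller than $c_1r^2$.

Suppose $\|\hat\theta_k-\theta^*\|_{\mathbb D}>r$. By convexity, the point $\theta$ at distance $r$ from $\theta^*$ on the segment to $\hat\theta_k$ has $\hat L(\theta)\le0$. Lemma 4 gives $L(\theta)\ge c_1r^2$. Hence $W_r\ge c_1r^2$, which has probability at most $e^{-y}$. ∎

### A.4 Proof of Lemma 11

Let $B'=\sup|f'|$. Integrating the inequality $f(\omega\pm y)\ge f(\omega)-B'y$ over $0\le y\le f(\omega)/B'$ gives
$$\min\{F(\omega),1-F(\omega)\}\ge\frac{f(\omega)^2}{2B'}.$$
So $\sqrt F$ and $\sqrt{1-F}$ are Lipschitz on $\mathbb R$. At every price, the two laws of the sale outcome in round $s$ therefore have Hellinger affinity at least $(1-C\delta_s^2)_+$.

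Fix the seller's seed and sum over the outcomes, starting from the last round. This gives the product bound, which is preserved on averaging over the seed. The second claim follows from
$$\mathrm{TV}(P,P')^2\le2\Big(1-\int\sqrt{dP\,dP'}\Big).\qquad∎$$
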